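# Rotate Twice! A Symmetry Perspective on the Local Maxima of Linear VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Variational Autoencoder (VAE) fits Probabilistic PCA (pPCA) by maximizing the Evidence Lower Bound (ELBO) in place of the log marginal likelihood. The main theorem of Lucas, Tucker, Grosse and Norouzi (2019) states that this substitution creates no new local maxima. We give a short, elementary proof in two steps. A rotation of two latent coordinates shows that the bound is tight at every local maximum. An orthogonal map of the data space then shows that the likelihood has a local maximum there too. The proof uses no Lie theory and no classification of stationary points. It treats fixed or learned observation noise, collapsed latent dimensions, and repeated or zero eigenvalues of the data covariance without separate cases.

## 1 Introduction

A latent variable model describes each observation as a noisy function of hidden factors. Its likelihood is usually intractable, so VAEs [4, 8] optimize the ELBO, which subtracts from the log likelihood the error of an approximate posterior. When training stops at a poor solution, it is natural to ask whether this error term created the trap.

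Lucas et al. [7] studied this question for a linear decoder and a linear encoder with diagonal covariance. Their Theorem 1 says that the ELBO has no local maxima beyond those of pPCA. The argument expands the ELBO, derives three matrix stationarity equations, and rotates the decoder along a path obtained from the surjectivity of the exponential map of $SO(k)$.

In this paper we prove the theorem from the Gaussian KL formula, the gradient of the likelihood, the spectral theorem, and compactness of the orthogonal group. We make two contributions:

- We replace the Lie group construction with the fact that the absolute value of a sinusoid has no positive local minimum. This also repairs the original step, whose rotation can lower the ELBO (Appendix B).
- We pass from a tight bound to a local maximum of the likelihood by a single symmetry, without finding the optima of either objective. The theorem needs this passage, which is left implicit in [7].

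## 2 Preliminaries

**Probabilistic PCA.** The model has a latent variable $z\sim\mathcal N(0,I_k)$ and an observation $x\mid z\sim\mathcal N(Wz+\mu,\sigma^2I_n)$, where $\sigma^2>0$. Given data $x_1,\dots,x_N$, write $\theta=(W,\sigma^2)$ and

$$S=\frac1N\sum_{r=1}^N(x_r-\mu)(x_r-\mu)^\top,\qquad C=WW^\top+\sigma^2I,\qquad M=W^\top W+\sigma^2I .$$

Gaussian conditioning gives the posterior $p(z\mid x)=\mathcal N\big(M^{-1}W^\top(x-\mu),\,\sigma^2M^{-1}\big)$. The average log marginal likelihood is

$$\ell(\theta)=-\tfrac12\left(n\log2\pi+\log\det C+\operatorname{tr}(C^{-1}S)\right).$$

We use two properties of this formula. First, for orthogonal matrices $Q$ and $R$,

$$\ell(QWR,\sigma^2)=\ell(W,\sigma^2)\quad\text{whenever } QSQ^\top=S. \tag{1}$$

Second, differentiating and using $CW=WM$ gives

$$\nabla_W\ell=C^{-1}(S-C)C^{-1}W=C^{-1}(S-C)WM^{-1}. \tag{2}$$

**Linear VAEs.** The encoder is $q(z\mid x)=\mathcal N(V(x-\mu),D)$, with $D$ diagonal and positive definite. The average ELBO is

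$$\mathcal L(\theta,V,D)=\ell(\theta)-\frac1N\sum_{r=1}^N \mathrm{KL}\big(q(z\mid x_r)\,\|\,p(z\mid x_r)\big)\;\le\;\ell(\theta). \tag{3}$$

**Conventions.** Local maxima need not be strict. The noise $\sigma^2$ is either fixed in both objectives or learned in both, and the proofs read the same either way. As in [7], we hold $\mu$ fixed; Appendix A lets it be learned. We say that $W$ has *orthogonal columns* if $W^\top W$ is diagonal, so zero columns are allowed. Nothing is assumed about $n$, $k$ or the spectrum of $S$.

## 3 Related Work

Tipping and Bishop [10] derived the pPCA formulas above and went on to classify the stationary points of $\ell$. We do not use that classification.

Lucas et al. [7] computed the gap between $\ell$ and the ELBO at an optimal encoder. They proposed shrinking it by a latent rotation, which leaves $\ell$ unchanged, and we keep this idea. Their proof ends once the bound is tight. However, a local maximum of a tight lower bound need not be a local maximum of the function it bounds, as $-t^2\le t^2$ shows. Our second step addresses this.

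Dai et al. [1] obtained the reduced objective that we call $G$ and compared it with $\ell$ through Hadamard's inequality. A corollary in Section 2 of their revised arXiv version states that, for fixed mean and noise, every local optimum of $G$ is global. Once the encoder is eliminated, that statement implies the fixed-noise case of the theorem. Our proof does not pass through global optimality, and it allows the noise to vary. Wang and Ziyin [11] computed the global optima of a more general linear model, and Koehler et al. [5] studied asymptotic optima for singular $S$.

Rolínek et al. [9] showed, for a modified VAE objective, that local optimality under latent rotations forces orthogonal decoder columns. They minimize a product of column norms at fixed volume, which is the geometry behind our first step. Plane rotations go back to Jacobi [3], and Flury and Gautschi [2] applied them to the determinant ratio in Eq. (5) below. We claim no novelty for this tool.

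Levin et al. [6] showed that parametrizing a matrix by its singular value decomposition can create local optima at repeated singular values. Our second step faces the same obstacle and removes it with the symmetry (1).

## 4 Analysis of the linear VAE

We first eliminate the encoder by a change of coordinates. We then prove the theorem and describe the remaining stationary points.

### 4.1 The ELBO gap revisited

Replace $(V,D)$ by

$$E=V-M^{-1}W^\top\in\mathbb R^{k\times n},\qquad d_i=M_{ii}D_{ii}/\sigma^2\in(0,\infty).$$

The map $(\theta,V,D)\mapsto(\theta,E,d)$ is smooth with a smooth inverse, so it preserves stationary points and local maxima. Substituting the Gaussian formula

$$2\,\mathrm{KL}\big(\mathcal N(a,D)\,\|\,\mathcal N(a',\Sigma)\big)=\operatorname{tr}(\Sigma^{-1}D)-k-\log\det(\Sigma^{-1}D)+(a-a')^\top\Sigma^{-1}(a-a')$$

into (3), with $\Sigma^{-1}=M/\sigma^2$ and $a-a'=E(x_r-\mu)$, gives

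$$\mathcal L=G(\theta)-\frac12\sum_i(d_i-1-\log d_i)-\frac1{2\sigma^2}\big\|M^{1/2}ES^{1/2}\big\|_F^2, \tag{4}$$

where

$$G(\theta)=\ell(\theta)-\frac12\log\frac{\prod_iM_{ii}}{\det M}. \tag{5}$$

Since $G$ is the ELBO at $E=0$ and $d=\mathbf 1$, we have $G\le\ell$. By (5), equality holds when $W$ has orthogonal columns.

**Lemma 1.** *If $(\theta,V,D)$ is a stationary point of $\mathcal L$, then $\mathcal L(\theta,V,D)=G(\theta)$ and $\theta$ is a stationary point of $G$. If it is a local maximum of $\mathcal L$, then $\theta$ is a local maximum of $G$.*

*Proof.* The quantity subtracted from $G$ in (4) is convex in $(E,d)$ with minimum zero, so it vanishes at a stationary point. Thus $d=\mathbf 1$ and $ES^{1/2}=0$. These conditions do not involve $\theta$. With $(E,d)$ frozen, $\mathcal L$ and $G$ are therefore the same function of $\theta$. ∎

### 4.2 Linear VAEs add no local maxima

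**Theorem 1.** *Let $(\theta,V,D)$ be a local maximum of the ELBO. Then $W$ has orthogonal columns, $\mathcal L(\theta,V,D)=\ell(\theta)$, and $\theta$ is a local maximum of the pPCA log marginal likelihood $\ell$.*

*Proof.* By Lemma 1, $\theta$ is a local maximum of $G$ and $\mathcal L(\theta,V,D)=G(\theta)$.

**Step 1: rotate the latent space.** Fix $i\ne j$ and replace the columns $w_i,w_j$ of $W$ by $w_i\cos t+w_j\sin t$ and $w_j\cos t-w_i\sin t$. Their inner product becomes

$$b(t)=M_{ij}\cos2t+\tfrac12(M_{jj}-M_{ii})\sin2t .$$

Both $M$ and its $\{i,j\}$ principal block are conjugated by rotations. This preserves $\det M$ and the block determinant $\delta=M_{ii}M_{jj}-M_{ij}^2>0$. The other diagonal entries of $M$ are unchanged, and so is $\ell$. Along this path, then,

$$G=\text{const}-\tfrac12\log\big(\delta+b(t)^2\big), \tag{6}$$

so $|b|$ has a local minimum at $t=0$. Since $b''=-4b$, the function $|b|$ is strictly concave wherever it is nonzero. Hence $M_{ij}=b(0)=0$. So $W$ has orthogonal columns and $G(\theta)=\ell(\theta)$.

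**Step 2: rotate the data space.** The function $\ell-G\ge0$ vanishes at $\theta$, so $\nabla_W\ell=\nabla_WG=0$ there. By (2),

$$(S-C)W=0. \tag{7}$$

Suppose that $\theta_m=(W_m,\sigma_m^2)\to\theta$ with $\ell(\theta_m)>\ell(\theta)$. Diagonalize $W_m^\top W_m$ to get orthogonal matrices $R_m$ such that $W_mR_m$ has orthogonal columns, and pass to a subsequence with $R_m\to R$. The limit $R^\top W^\top WR$ is diagonal and similar to the diagonal matrix $W^\top W$. After applying one fixed permutation to the columns of $R$ and of every $R_m$, we may assume these two matrices are equal.

The nonzero columns of $WR$ and of $W$ are now orthogonal bases of the same subspace $U$, with matching lengths. So there is an orthogonal $Q$ that satisfies $QWR=W$ and is the identity on $U^\perp$. We have

$$QCQ^\top=(QWR)(QWR)^\top+\sigma^2I=C,\qquad Q(S-C)Q^\top=S-C.$$

The second identity holds because, by (7), the columns of the symmetric matrix $S-C$ lie in $U^\perp$. Adding the two gives $QSQ^\top=S$.

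The points $\theta_m'=(QW_mR_m,\sigma_m^2)$ converge to $\theta$, and their decoders have orthogonal columns. By (1),

$$G(\theta_m')=\ell(\theta_m')=\ell(\theta_m)>\ell(\theta)=G(\theta).$$

This contradicts the local maximality of $\theta$ for $G$. ∎

The map $Q$ is needed when columns of $W$ have equal length. For example, take $W=I_2$, and let $W_m\to W$ have unit columns with inner product $1/m$. Orthogonalizing these columns takes a latent rotation by $\pi/4$ for every $m$, which moves the sequence away from $W$. Multiplying by $Q$ brings it back without changing the likelihood.

### 4.3 The remaining stationary points

Lucas et al. also phrase their conclusion by saying that any extra stationary point of the ELBO is a saddle. This follows from the same formulas, as does a converse to Theorem 1.

**Corollary 1.**

(a) *Let $(\theta,V,D)$ be a stationary point of $\mathcal L$. If $W$ has orthogonal columns, then $\mathcal L=\ell$ there and $\theta$ is stationary for $\ell$. Otherwise the Hessian of $\mathcal L$ has both a positive and a negative eigenvalue.*

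(b) *Every local maximum of $\ell$ becomes a local maximum of $\mathcal L$, with the same value, after an orthogonal change of latent coordinates and a suitable choice of encoder.*

*Proof.* (a) By Lemma 1, $\mathcal L=G(\theta)$ and $\theta$ is stationary for $G$. If the columns are orthogonal, then $\ell-G$ attains its minimum value zero at $\theta$, so $\theta$ is stationary for $\ell$. Otherwise choose $i\neq j$ with $b(0)\ne0$, and follow the path of Step 1 with $(E,d)$ frozen. Stationarity forces $b'(0)=0$, so the second derivative of (6) at zero is $4b(0)^2/(\delta+b(0)^2)>0$. On the other hand, (4) gives $\partial^2\mathcal L/\partial d_i^2=-\tfrac12$.

(b) Choose an orthogonal $R$ such that $WR$ has orthogonal columns. By (1), $(WR,\sigma^2)$ is a local maximum of $\ell$. With $E=0$ and $d=\mathbf 1$ we have $\mathcal L=\ell$ at this point, while $\mathcal L\le\ell$ everywhere. ∎

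## 5 Discussion

The ELBO of a linear VAE and the pPCA likelihood have the same locally optimal generative models, and two symmetries account for this. Invariance in the latent space forces the bound to be tight at a local maximum. Invariance in the data space turns any nearby improvement of the likelihood into a nearby improvement of the ELBO. Neither argument needs to know which principal components were learned or which latent dimensions collapsed. Both rely on the linear Gaussian structure, and we make no claim about nonlinear decoders.

## References

[1] B. Dai, Y. Wang, J. Aston, G. Hua, and D. Wipf. Hidden talents of the variational autoencoder. arXiv:1706.05148, revised version.

[2] B. N. Flury and W. Gautschi. An algorithm for simultaneous orthogonal transformation of several positive definite symmetric matrices to nearly diagonal form. *SIAM Journal on Scientific and Statistical Computing*, 7(1):169–184, 1986.

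[3] C. G. J. Jacobi. Über ein leichtes Verfahren, die in der Theorie der Säcularstörungen vorkommenden Gleichungen numerisch aufzulösen. *Journal für die reine und angewandte Mathematik*, 30:51–94, 1846.

[4] D. P. Kingma and M. Welling. Auto-encoding variational Bayes. arXiv:1312.6114, 2013.

[5] F. Koehler, V. Mehta, C. Zhou, and A. Risteski. Variational autoencoders in the presence of low-dimensional data: landscape and implicit bias. arXiv:2112.06868, 2021.

[6] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.

[7] J. Lucas, G. Tucker, R. Grosse, and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1911.02469.

[8] D. J. Rezende, S. Mohamed, and D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. arXiv:1401.4082, 2014.

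[9] M. Rolínek, D. Zietlow, and G. Martius. Variational autoencoders pursue PCA directions (by accident). In *Conference on Computer Vision and Pattern Recognition*, 2019. arXiv:1812.06775.

[10] M. E. Tipping and C. M. Bishop. Probabilistic principal component analysis. *Journal of the Royal Statistical Society, Series B*, 61(3):611–622, 1999.

[11] Z. Wang and L. Ziyin. Posterior collapse of a linear latent variable model. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2205.04009.

## A Learning the mean

Let $\bar x$ be the sample mean, and write $\ell_\mu$ to show the dependence on $\mu$. Expanding $S$ around $\bar x$ gives

$$\ell_\mu(\theta)=\ell_{\bar x}(\theta)-\tfrac12(\bar x-\mu)^\top C^{-1}(\bar x-\mu).$$

Apart from $\ell_\mu$, only the last term of (4) depends on $\mu$. Its squared norm equals $\operatorname{tr}(MESE^\top)$, which is smooth and nonnegative. It vanishes at a stationary point by the proof of Lemma 1, so its $\mu$-gradient vanishes there too. Hence $0=\nabla_\mu\mathcal L=C^{-1}(\bar x-\mu)$, and every stationary point has $\mu=\bar x$.

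At a local maximum of $\mathcal L$, apply Theorem 1 with $\mu$ fixed at $\bar x$. For every $\mu'$ and every $\theta'$ near $\theta$,

$$\ell_{\mu'}(\theta')\le\ell_{\bar x}(\theta')\le\ell_{\bar x}(\theta).$$

So Theorem 1 also holds when $\mu$ is learned.

## B Why one plane at a time

This appendix is not needed for the proof. Appendix C of [7] takes a singular value decomposition $W=ULR^\top$, writes $R=\exp A$ with $A$ skew-symmetric, and asserts that $W\mapsto W\exp(tA)$ raises the ELBO for small $t>0$. This can fail even at a stationary point.

Take $n=k=4$, fix $\sigma^2=1$, and set

$$M=\begin{pmatrix}5&1\\1&5\end{pmatrix}\oplus\begin{pmatrix}2&0\\0&3\end{pmatrix},\qquad \widetilde M=\operatorname{diag}(5,5,2,3),\qquad W=(M-I)^{1/2},\qquad S=M^2\widetilde M^{-1}.$$

These matrices commute and are positive definite, so $S$ is a valid sample covariance. Here $C=M$, and

$$\nabla_WG=C^{-1}SC^{-1}W-W\widetilde M^{-1}=0.$$

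With $E=0$ and $d=\mathbf 1$, this is a stationary point of the ELBO.

Let $\rho(\alpha)$ denote the plane rotation by $\alpha$. A singular value decomposition with decreasing singular values is $W=RLR^\top$, where

$$R=\rho(\pi/4)\oplus\rho(\pi/2),\qquad L=\operatorname{diag}(\sqrt5,\sqrt3,\sqrt2,1).$$

The principal logarithm $A$ of $R$ gives $\exp(tA)=\rho(\pi t/4)\oplus\rho(\pi t/2)$. Along $W\exp(tA)$, both $\ell$ and $\det M$ are constant, while

$$\prod_iM_{ii}=\Big(24+\cos^2\frac{\pi t}2\Big)\Big(6+\frac14\sin^2\pi t\Big)=150+\frac{19}4\pi^2t^2+O(t^4).$$

By (4) and (5), the ELBO is strictly lower for all small $t\ne0$, however the encoder is adjusted. Rotating only the first two columns, as in Step 1, raises it.
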